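# AVERAGE COST VALUE ITERATION WITHOUT MINORIZATION: EXACT CONVERGENCE EXPONENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how slowly average cost *value iteration* can converge for systems that contract on the average, when each of finitely many actions selects the law of the disturbance. The costs are 1-Lipschitz, possibly unbounded, and no minorization is assumed. If a number $\kappa$, a Chernoff information measured in units of contraction, is positive and finite, the weighted-norm error after $n$ iterations is at most $n^{-1/\kappa+o(1)}$, uniformly in the cost. This exponent is exact for every separated self-similar system. For such a system with positive disturbance laws, not all equal, the worst forecast horizon under an action gap $\delta$ is $\delta^{-\kappa+o(1)}$. For the same systems, a *fixed* cost whose optimal action is unique almost everywhere, under an invariant law of the canonical policy, gives convergence faster than every power of $n$. No better rate holds in general, even with a tie at only one state.

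*Mathematics Subject Classification*: 93E20, 90C40.

*Key words and phrases*: Markov control processes, average cost, value iteration, topological recurrence, forecast horizon, Chernoff information.

## 1. Introduction

Gordienko and Hernández-Lerma [7] proved the convergence of the value iteration (VI) algorithm for average cost problems with weighted norms, and derived results on the VI policies and on forecast horizons. Their hypotheses include a minorization condition and continuity of the transition law in weighted total variation. The last step of their proof, however, is topological: it combines equicontinuity with a "topological recurrence" condition. This paper asks how far their results extend, and at what rate, when the total variation hypotheses are removed.

We answer this for a class of systems suggested by the queue in [7, Section 5]. The state is moved by random maps that contract on the average, and one of finitely many actions selects the law of the map. The queue also has an atom, the empty state, which we do not require. For Lipschitz costs and mutually equivalent laws, VI still converges in weighted norm. On separated self-similar systems, however, the worst-case rate is polynomial, and our main result (Theorem 2.5) gives its exact exponent. With positive laws, every invariant measure of these systems satisfies the topological recurrence condition, and we also obtain the exact exponent for forecast horizons (Theorem 2.7). Theorem 2.8 gives the best possible rate for a fixed cost with an almost everywhere unique minimizer.

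Geometric rates for VI are known for finite models in which it converges [13], and under drift and minorization conditions [14]; see also [1]. Wasserstein contraction was used in [5] to solve the optimality equation, and without control it gives a geometric rate [6]. The lower bounds of order $1/n$ in [11] use a transition law that changes with $n$, whereas ours is fixed. We know of no earlier sharp rate for VI in the present setting.

Three ideas are borrowed. Lemma 3.1 uses the seminorm of [8] (cf. [14]), with approximate meeting as in asymptotic coupling [9]. Lemma 3.2 is a variable-length form of the fact that feedback does not improve the Chernoff exponent [2, 10], and it uses an intermediate law as in [10]. The lower bounds adapt the majority rules of Bramson and Kalikow [3].

The results are stated in Section 2. The upper and lower bounds are proved in Sections 3 and 4 respectively, and Section 5 contains examples.

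## 2. Assumptions and main results

Let $X$ be a Borel space with a separable metric $d$, let $S$ be a Borel space, and let $A$ be a finite set of actions, all feasible at every state. We consider the system

$$x_{t+1}=F_{\xi_t}(x_t),\qquad t=0,1,\ldots, \tag{2.1}$$

where $(x,s)\mapsto F_s(x)$ is measurable. Given the past and the action $a_t=a$, the disturbance $\xi_t\in S$ has law $p_a$. Write $Q_au(x):=\int u(F_sx)\,p_a(ds)$, and $Q_fu(x):=Q_{f(x)}u(x)$ for a stationary policy $f$. Fix a state $z$ and put

$$v(x):=1+d(x,z),\qquad \|u\|_v:=\sup_X |u|/v.$$

**ASSUMPTION 2.1.** There is a measurable $\lambda:S\to(0,\infty)$ such that $d(F_sx,F_sy)\le\lambda(s)d(x,y)$ for all $s,x,y$, and

$$\alpha:=\max_a\int\lambda\,dp_a<1,\qquad b_0:=\max_a\int d(F_sz,z)\,p_a(ds)<\infty .$$

Let $K:=1/(1-\alpha)$ and $B:=1+Kb_0$. Then, for every action and under every policy,

$$Q_av\le\alpha v+(1-\alpha)B\le Bv,\qquad E_xv(x_t)\le\alpha^tv(x)+B. \tag{2.2}$$

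For the lower bounds we use the following conditions, the first of which implies Assumption 2.1.

**ASSUMPTION 2.2.** (a) The system is *separated self-similar*: $X$ is compact, $2\le|S|<\infty$, each $F_s$ is a similarity of ratio $\lambda(s)\in(0,1)$, and $X$ is the disjoint union of the sets $F_s(X)$;

(b) $\underline p:=\min_{a,s}p_a(s)>0$, and the laws $p_a$ are not all equal.

Under Assumption 2.2, every invariant law of every stationary policy charges every nonempty open set, which is the topological recurrence condition [7, (2.19)]. On the other hand, the transition laws from two distinct states are mutually singular.

Let $\mathcal C$ be the class of costs $c:X\times A\to\mathbb R$ such that $|c(x,a)-c(y,a)|\le d(x,y)$ for all $x,y,a$. For $c\in\mathcal C$, the optimal $n$-stage costs satisfy

$$v_n=\min_a\,[c(\cdot,a)+Q_av_{n-1}],\qquad v_0:=0. \tag{2.3}$$

Let $f_n$ be any stationary policy attaining this minimum. As in [7], put

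$$j_n:=v_n(z)-v_{n-1}(z),\qquad \phi_n:=v_n-v_n(z),$$

and let $J(f,x)$ be the long-run expected average cost of $f$ from $x$. The next result is essentially known (cf. [5]).

**PROPOSITION 2.3.** *Under Assumption 2.1, for every $c\in\mathcal C$ the functions $v_n$ are $K$-Lipschitz. Moreover, there are a constant $\varrho^*$ and a $K$-Lipschitz function $\phi^*$, with $\phi^*(z)=0$, such that*

$$\varrho^*+\phi^*=\min_a\,[c(\cdot,a)+Q_a\phi^*]. \tag{2.4}$$

Let $f^*$ be a *canonical* policy, that is, one attaining the minimum in (2.4). Define the discrepancy function, the *action gap* and the error by

$$D(x,a):=c(x,a)+Q_a\phi^*(x)-\phi^*(x)-\varrho^*,$$

$$G(x):=\min_{a\ne f^*(x)}D(x,a),\qquad \varepsilon_n=\varepsilon_n(c):=\|\phi_n-\phi^*\|_v .$$

**DEFINITION 2.4.** Let $H(\cdot\,|\,\cdot)$ denote relative entropy, and let $\chi(\mu):=-\int\log\lambda\,d\mu$. The *Chernoff dimension* of the system is

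$$\kappa:=\max_{a,b\in A}\ \inf_\mu\ \frac{\max\{H(\mu|p_a),H(\mu|p_b)\}}{\chi(\mu)}, \tag{2.5}$$

where $\mu$ ranges over the probability measures on $S$ with $\log\lambda\in L^1(\mu)$ and $\chi(\mu)>0$.

*Remark.* If the $p_a$ are mutually equivalent, then $\kappa<\infty$. Indeed, take for $\mu$ the law $p_a$ conditioned on $\{\eta\le\lambda\le1-\eta,\ dp_a/dp_b\le1/\eta\}$, with $\eta$ small. Under Assumption 2.2 we have $0<\kappa<\infty$, positivity following from Pinsker's inequality. If $S$ is finite and $\lambda$ is constant, $\kappa$ is the largest Chernoff information between two of the $p_a$ [4, Section 11.9], divided by $\log(1/\lambda)$.

Our main result is the following, where $1/0:=\infty$.

**THEOREM 2.5.** (a) *Suppose that Assumption 2.1 holds and $\kappa<\infty$. Then for every $0<\gamma<1/\kappa$ there is a constant $C$ such that*

$$\varepsilon_n(c)\le Cn^{-\gamma}\qquad\forall c\in\mathcal C,\ n\ge1.$$

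*In particular, the pair $(\varrho^*,\phi^*)$ in Proposition 2.3 is unique.*

(b) *If Assumption 2.2(a) holds and $0<\kappa<\infty$, then*

$$\sup_{c\in\mathcal C}\varepsilon_n(c)=n^{-1/\kappa+o(1)}\qquad\text{as }n\to\infty .$$

(c) *If Assumption 2.2(a) holds and $\kappa=\infty$, then $\phi_n$ fails to converge for some $c\in\mathcal C$.*

With a single action one has $\varepsilon_n\le K\alpha^n$, so the slow convergence in (b) is caused by the control. Convergence in $v$-norm, which is a hypothesis in [7, Corollary 2.11], is a conclusion here. It yields the following.

**COROLLARY 2.6.** *Under the hypotheses of Theorem 2.5(a), for every $0<\gamma<1/\kappa$ there is a constant $C$ such that, for all $c\in\mathcal C$, $x\in X$ and $n\ge1$:*

(a) $|j_n-\varrho^*|\le Cn^{-\gamma}$ *and* $0\le J(f_n,x)-\varrho^*\le Cn^{-\gamma}$;

(b) $f_n(x)=f^*(x)$ *whenever* $G(x)>Cv(x)n^{-\gamma}$.

Part (b) gives a forecast horizon, and its exponent cannot be improved. Let $N(\delta)$ be the least $N$ such that $f_n=f^*$ for all $n\ge N$, all choices of $f_n$, and all $c\in\mathcal C$ with $\inf_XG\ge\delta$.

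**THEOREM 2.7.** *Under Assumption 2.2, $N(\delta)=\delta^{-\kappa+o(1)}$ as $\delta\downarrow0$.*

In Theorem 2.5(b) the worst cost depends on $n$. For a fixed cost the answer is different.

**THEOREM 2.8.** (a) *Suppose that Assumption 2.1 holds and $H(p_a|p_b)<\infty$ for all $a,b$. Let $c\in\mathcal C$ be such that $Q_{f^*}$ has an invariant probability measure $q$ with $G>0$ $q$-almost everywhere. Then $n^\gamma\varepsilon_n(c)\to0$ for every $\gamma>0$.*

(b) *Suppose that Assumption 2.2 holds, and let $\delta_n>0$ satisfy $n^\gamma\delta_n\to0$ for every $\gamma>0$. Then there is a cost $c\in\mathcal C$ that satisfies the hypotheses of* (a), *has $G>0$ at all states but one, and has*

$$\varepsilon_n(c)\ge\delta_n\qquad\text{for infinitely many }n.$$

*Remark.* The exceptional state in (b) is necessary. If $G>0$ everywhere, then by compactness $\inf G>0$ and $f^*$ is locally constant. Hence $f_n=f^*$ for large $n$. Under $f^*$ the disturbances form a positive Markov chain of finite order, so the convergence is geometric.

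We do not know whether the uniqueness hypothesis in Theorem 2.8(a) can be dropped, and we do not claim that the exponent in Corollary 2.6(a) is sharp.

## 3. Proofs of the upper bounds

Assumption 2.1 holds throughout this section.

*Proof of Proposition 2.3.* If $u$ is $K$-Lipschitz, so is $\mathcal Tu:=\min_a[c(\cdot,a)+Q_au]$, because $1+\alpha K=K$. This proves the first assertion. The $K$-Lipschitz functions vanishing at $z$ form a convex set that is compact and metrizable for pointwise convergence. By dominated convergence, $u\mapsto\mathcal Tu-\mathcal Tu(z)$ is continuous on this set. The Schauder–Tychonoff theorem gives a fixed point, and hence (2.4). ∎

Following [15, 7], let $e_n:=n\varrho^*+\phi^*-v_n$. Both $e_n$ and $D(\cdot,a)$ are $2K$-Lipschitz, and $\phi_n-\phi^*=e_n(z)-e_n$. From (2.3),

$$e_n=\max_a\,[Q_ae_{n-1}-D(\cdot,a)],$$

so that

$$Q_{f^*}e_{n-1}\le e_n=Q_{f_n}e_{n-1}-D(\cdot,f_n)\le Q_{f_n}e_{n-1}. \tag{3.1}$$

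The idea is to compare the laws of the *disturbances* under the VI policies and under $f^*$. These laws can overlap even when the laws of the states are singular.

Fix $N\ge k\ge1$ and $x,y\in X$. On $S^k$, with coordinates $s_0,\ldots,s_{k-1}$ and filtration $\mathcal F_t:=\sigma(s_i:i<t)$, put $x_0:=x$, $y_0:=y$ and

$$x_{t+1}:=F_{s_t}x_t,\qquad y_{t+1}:=F_{s_t}y_t,\qquad \Lambda_t:=\prod_{i<t}\lambda(s_i),$$

$$a_t:=f_{N-t}(x_t),\qquad b_t:=f^*(y_t).$$

Let $P$ and $P'$ be the laws on $S^k$ under which $s_t$, given $\mathcal F_t$, has law $p_{a_t}$ and $p_{b_t}$ respectively.

**LEMMA 3.1.** *Let $\alpha^k\le1/4$, $r,\omega\in(0,1)$ and $n_0\ge0$. Suppose that, whenever $N\ge n_0+k$ and $v(x)+v(y)\le8B$, there are a stopping time $\tau\le k$ and a measure $\nu$ on $\mathcal F_\tau$ such that*

$$\nu\le P,\quad\nu\le P'\ \text{ on }\mathcal F_\tau,\qquad \nu(S^k)=\nu(\Lambda_\tau\le r)=\omega. \tag{3.2}$$

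*Then*

$$\varepsilon_n\le100KBr\qquad\forall n\ge n_0+k\Big\lceil\frac4\omega\log\frac1{\omega r}\Big\rceil. \tag{3.3}$$

*Proof.* Put $\beta:=\omega/(8B)$, $V:=v(x)+v(y)$ and

$$\sigma_n:=\sup_{x,y}\frac{e_n(x)-e_n(y)}{1+\beta V}.$$

Since $d(x,y)\le V$, we have $0\le\sigma_n\le2K/\beta=16KB/\omega$ for every $n$.

Let $n\ge n_0$ and $N=n+k$. By (3.1), $e_{N-t}(x_t)$ is a $P$-submartingale and $e_{N-t}(y_t)$ is a $P'$-supermartingale.

Suppose first that $V\le8B$. Let $h,h'\in[0,1]$ be the $\mathcal F_\tau$-measurable densities of $\nu$ with respect to $P,P'$. Optional sampling gives

$$e_N(x)\le\int e_{N-\tau}(x_\tau)\,d\nu+\int e_n(x_k)(1-h)\,dP,$$

$$e_N(y)\ge\int e_{N-\tau}(y_\tau)\,d\nu+\int e_n(y_k)(1-h')\,dP'.$$

The two $\nu$-integrals differ by at most $16KB\omega r$, since $d(x_\tau,y_\tau)\le8Br$ $\nu$-almost everywhere. The measures $(1-h)P$ and $(1-h')P'$ both have mass $1-\omega$. Integrating the inequality that defines $\sigma_n$ against their product, divided by $1-\omega$, and using (2.2), we obtain

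$$\begin{aligned}e_N(x)-e_N(y)&\le16KB\omega r+\sigma_n[1-\omega+\beta(V/4+2B)]\\&\le16KB\omega r+(1-\omega/2)\sigma_n .\end{aligned}$$

If $V>8B$, then $\beta V>\omega$, and the same argument with $\nu=0$ gives

$$e_N(x)-e_N(y)\le\sigma_n(1+\beta V/2)\le(1-\omega/4)\sigma_n(1+\beta V).$$

Together the two cases yield

$$\sigma_{n+k}\le(1-\omega/4)\sigma_n+16KB\omega r.$$

Therefore $\sigma_{n+ik}\le16KB\omega^{-1}e^{-i\omega/4}+64KBr$, which is at most $80KBr$ when $i\ge4\omega^{-1}\log(1/(\omega r))$. Finally, $\varepsilon_n\le(1+2\beta)\sigma_n\le\frac54\sigma_n$. ∎

**LEMMA 3.2.** *Let $\kappa<\kappa'<\infty$. There are positive constants $C_1,\ell_0$, independent of $c,N,x,y$, such that for $\ell\ge\ell_0$ condition (3.2) can be met with*

$$k=\lceil C_1\ell\rceil,\qquad r=e^{-\ell},\qquad\omega=e^{-\kappa'\ell}.$$

*Proof.* Take $\kappa_1\in(\kappa,\kappa')$. For each pair $(a,b)$ choose $\mu_{ab}$, admissible in (2.5), with

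$$\max\{H(\mu_{ab}|p_a),H(\mu_{ab}|p_b)\}\le\kappa_1\chi(\mu_{ab}).$$

Let $\chi_->0$ and $\chi_+$ be the least and the greatest of the numbers $\chi(\mu_{ab})$, and put $C_1:=2/\chi_-$. Let $R$ be the law on $S^k$ under which $s_t$, given $\mathcal F_t$, has law $\mu_{a_tb_t}$. Consider

$$U_t:=-\log\Lambda_t,\qquad L_t:=\log\frac{dR}{dP}\Big|_{\mathcal F_t},\qquad L'_t:=\log\frac{dR}{dP'}\Big|_{\mathcal F_t}.$$

Under $R$ these are sums of integrable increments. The compensator of $U_t$ is $\bar U_t:=\sum_{i<t}\chi(\mu_{a_ib_i})$, and those of $L_t$ and $L'_t$ are at most $\kappa_1\bar U_t$.

We may realize $R$ by taking independent i.i.d. sequences with laws $\mu_{ab}$, and letting $s_t$ be the first unused term of the sequence indexed by $(a_t,b_t)$. Each compensated process is then a sum of $|A|^2$ centered i.i.d. partial sums of length at most $k$. Fix $\eta\in(0,1)$. By the strong law of large numbers, for $\ell$ large and with probability at least $1/2$, all three compensated processes are bounded in absolute value by $\eta\ell$ up to time $k$. The required size of $\ell$ does not depend on $c,N,x,y$.

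Let $\tau:=\min\{t:U_t\ge\ell\}\wedge k$. On the event just described $U_k\ge(2-\eta)\ell$, so $U_\tau\ge\ell$. Moreover,

$$\bar U_\tau\le\bar U_{\tau-1}+\chi_+\le(1+\eta)\ell+\chi_+,\qquad \max(L_\tau,L'_\tau)\le\kappa_1\bar U_\tau+\eta\ell .$$

Thus, for $\eta$ small and then $\ell$ large, the event

$$\Gamma:=\{U_\tau\ge\ell,\ \max(L_\tau,L'_\tau)\le\kappa'\ell-\log2\}\in\mathcal F_\tau$$

has $R(\Gamma)\ge1/2$. The measure $\nu:=e^{-\kappa'\ell}R(\cdot\mid\Gamma)$ satisfies (3.2). ∎

*Proof of Theorem 2.5(a).* Choose $\kappa<\kappa'<1/\gamma$, and apply the two lemmas with $\ell=\gamma\log n$ and $n_0=0$. The threshold in (3.3) is $O(n^{\kappa'\gamma}\log^2n)=o(n)$. Hence $\varepsilon_n\le100KBn^{-\gamma}$ for large $n$, uniformly in $c$. For the remaining $n$, use $\varepsilon_n\le2K$. The argument applies to any pair as in Proposition 2.3, which gives uniqueness. ∎

*Proof of Corollary 2.6.* We have $j_n-\varrho^*=e_{n-1}(z)-e_n(z)$ and $|e_{n-1}-e_{n-1}(z)|\le\varepsilon_{n-1}v$. Thus (3.1) and (2.2) yield

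$$|j_n-\varrho^*|\le B\varepsilon_{n-1},\qquad D(\cdot,f_n)\le(Q_{f_n}-Q_{f^*})e_{n-1}\le2B\varepsilon_{n-1}v. \tag{3.4}$$

By telescoping, $J(f_n,x)-\varrho^*$ is the long-run expected average of $D(x_t,f_n)$. By (2.2) it therefore lies in $[0,2B^2\varepsilon_{n-1}]$. Both parts now follow from Theorem 2.5(a). ∎

*Proof of Theorem 2.8(a).* The $p_a$ are equivalent, so $\varepsilon_n\to0$ by Theorem 2.5(a). Also $q(v)\le B$: let $t\to\infty$ and then $M\to\infty$ in $q(v\wedge M)\le q((\alpha^tv+B)\wedge M)$.

Let $\tilde x_t$ be the stationary process under $f^*$ with $\tilde x_0\sim q$, and let $R$ be the law of its disturbances $s_0,\ldots,s_{k-1}$. Take $N\ge n_0+k$ and $v(x)+v(y)\le8B$, and drive $x_t$ and $y_t$ by these same disturbances. Then

$$E\,d(x_t,\tilde x_t)\le9B\alpha^t,\qquad Ev(x_t)\le10B.$$

Put $\bar\varepsilon:=\sup_{n\ge n_0}\varepsilon_n$. By (3.4) and the Lipschitz property of $D$,

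$$E\,D(\tilde x_t,a_t)\le20B^2\bar\varepsilon+18KB\alpha^t.$$

Consequently, for every $\zeta>0$,

$$\Pr\{a_t\ne f^*(\tilde x_t)\}\le q(G<\zeta)+\zeta^{-1}(20B^2\bar\varepsilon+18KB\alpha^t). \tag{3.5}$$

Now condition on $\tilde x_0$. Convexity of relative entropy and the chain rule give

$$H(R|P)\le\sum_{t<k}E\,H(p_{f^*(\tilde x_t)}|p_{a_t})\le\max_{a,b}H(p_a|p_b)\sum_{t<k}\Pr\{a_t\ne f^*(\tilde x_t)\}. \tag{3.6}$$

Since $D(y_t,b_t)=0$, (3.5) and (3.6) also hold for $b_t$ and $P'$.

Given $\eta>0$, choose $\zeta$ small and then $n_0$ large, so that $H(R|P)$ and $H(R|P')$ are at most $\eta k-1$ for all large $k$. We have $E_R(\log dR/dP)^+\le H(R|P)+1$, likewise for $P'$, and $E_R\Lambda_k\le\alpha^k$. By Markov's inequality, the event

$$\Gamma:=\Big\{\log\frac{dR}{dP}\le6\eta k,\ \ \log\frac{dR}{dP'}\le6\eta k,\ \ \Lambda_k\le6\alpha^k\Big\}$$

has $R(\Gamma)\ge1/2$. Hence (3.2) holds with $\tau=k$, $r=6\alpha^k$, $\omega=\frac12e^{-6\eta k}$ and $\nu=\omega R(\cdot\mid\Gamma)$.

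Take $k=\lfloor(\log n)/(7\eta)\rfloor$. The threshold in (3.3) is then $o(n)$, so

$$\varepsilon_n=O\big(n^{-\log(1/\alpha)/(7\eta)}\big).$$

As $\eta$ is arbitrary, the assertion follows. ∎

## 4. Proofs of the lower bounds

Assumption 2.2(a) holds throughout this section. Each state has a unique code $s_1s_2\ldots$, determined by

$$x\in[s_1\ldots s_m]:=F_{s_1}\cdots F_{s_m}(X)\qquad\forall m,$$

and $F_s$ puts $s$ in front of the code. For a word $w$, let $\Lambda(w)$ and $p_a(w)$ be the products of $\lambda$ and of $p_a$ over its symbols. Let $\theta>0$ be the least distance between two of the sets $F_s(X)$. Two states whose longest common prefix is $w$ are at distance at least $\theta\Lambda(w)$.

With $\bar v:=\max v$ and $\operatorname{osc}u:=\sup u-\inf u$, we have

$$\varepsilon_n\ge\operatorname{osc}(\phi^*-v_n)/(2\bar v). \tag{4.1}$$

The constructions use a policy that tests which of two policies produced the recent disturbances, and then follows that one. Such a policy has an almost invariant function.

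**LEMMA 4.1.** *Let $g^+,g^-$ be stationary policies with invariant laws $q^+,q^-$. Let $U$ be a Borel set and $T\ge1$ an integer such that*

$$q^+(X\setminus U)+q^-(U)\le1/(2T).$$

*Put $g:=g^+$ on $U$, $g:=g^-$ off $U$, and $\psi:=T^{-1}\sum_{t<T}Q_g^t1_U$. Then*

$$0\le\psi\le1,\qquad|\psi-Q_g\psi|\le1/T,\qquad q^+(\psi)-q^-(\psi)\ge1/2. \tag{4.2}$$

*Proof.* The first bound is clear, and the second follows by telescoping. Started from $q^+$, the processes under $g$ and $g^+$ agree until they leave $U$. Hence $q^+(\psi)\ge1-Tq^+(X\setminus U)$. Similarly, $q^-(\psi)\le Tq^-(U)$. ∎

*Proof of Theorem 2.5(b).* By part (a), only the lower bound is needed. For small $r>0$, let $W$ be the set of words $w=s_1\ldots s_m$ with

$$\Lambda(w)\le r<\Lambda(s_1\ldots s_{m-1}).$$

Their greatest length $k$ is $O(\log(1/r))$. The sets $[w]$, $w\in W$, which we call *cells*, partition $X$, and distinct cells are at distance at least $\theta r$. Each $F_s$ maps a cell into a cell, so each $Q_a$ preserves the functions that are constant on cells.

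Let $(a^+,a^-)$ attain the maximum in (2.5). The constant policies $g^\pm\equiv a^\pm$ have invariant laws given by $q^\pm([w])=p_{a^\pm}(w)$. Let $U$ be the union of the cells with $p_{a^+}(w)\ge p_{a^-}(w)$. We claim that

$$q^+(X\setminus U)+q^-(U)=\sum_{w\in W}\min\{p_{a^+}(w),p_{a^-}(w)\}\le(k+1)^{|S|}r^\kappa. \tag{4.3}$$

Group the words of $W$ by their vector of symbol counts. There are at most $(k+1)^{|S|}$ groups. A group with length $m$ and empirical law $\mu$ satisfies $m\chi(\mu)\ge\log(1/r)$, and its $p_a$-mass is at most $e^{-mH(\mu|p_a)}$ [4, Theorem 11.1.4]. Its contribution to the sum is thus at most $e^{-\kappa m\chi(\mu)}\le r^\kappa$, which proves (4.3).

Apply Lemma 4.1 with

$$T:=\Big\lfloor\frac{r^{-\kappa}}{2(k+1)^{|S|}}\Big\rfloor=r^{-\kappa+o(1)}.$$

Both $g$ and $\psi$ are constant on cells. Put $\eta:=\theta r/5$, $\pi(x,a):=2\cdot1\{a\ne g(x)\}$ and

$$c(x,a):=\eta\,[\psi(x)-Q_g\psi(x)+\pi(x,a)]. \tag{4.4}$$

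The functions $c(\cdot,a)$ and $\eta\psi$ are constant on cells and have oscillation at most $\theta r$, so they are 1-Lipschitz. Furthermore,

$$c(\cdot,a)+Q_a(\eta\psi)-\eta\psi=\eta\,[\pi(\cdot,a)+(Q_a-Q_g)\psi], \tag{4.5}$$

which vanishes for $a=g(x)$ and is at least $\eta$ otherwise. Therefore $\varrho^*=0$, $\phi^*=\eta(\psi-\psi(z))$ and $f^*=g$.

The cost $\eta\pi$ has zero VI functions, and $|c-\eta\pi|\le\eta/T$. Hence $|v_n|\le n\eta/T$. By (4.2), for $n\le T/8$,

$$\operatorname{osc}(\phi^*-v_n)\ge\eta/2-2n\eta/T\ge\eta/4 .$$

Given $\gamma>1/\kappa$, take $r=n^{-\gamma}$. For large $n$ we have $T\ge8n$, and (4.1) gives $\varepsilon_n(c)\ge\theta n^{-\gamma}/(40\bar v)$. ∎

*Proof of Theorem 2.5(c).* As $S$ is finite, $\kappa=\infty$ means that two laws $p_a,p_b$ have disjoint supports. Let $U$ be the set of states whose first symbol is in the support of $p_a$. Put $g:=b$ on $U$ and $g:=a$ off $U$, so that $Q_g1_U=1-1_U$. The cost

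$$c(x,a'):=\tfrac\theta3\,[1_U(x)+2\cdot1\{a'\ne g(x)\}]$$

belongs to $\mathcal C$. It gives $v_{2i}=\theta i/3$ and $v_{2i+1}=\theta(i+1_U)/3$, so $\phi_n$ oscillates. ∎

*Proof of Theorem 2.7.* The upper bound follows from Corollary 2.6(b). For the lower bound we modify (4.4) on one cell, taking $r$ so small that $T\ge4k$.

Since $\psi$ depends only on the first $k$ symbols, $Q_{a^+}^k\psi\equiv q^+(\psi)$. At a minimum point $y$ of $\psi$, (4.2) gives

$$\sum_{t<k}Q_{a^+}^t(Q_{a^+}\psi-\psi)(y)=q^+(\psi)-\psi(y)\ge1/2 .$$

Hence there is a cell $Y$ on which

$$(Q_{a^+}-Q_g)\psi\ge\frac1{2k}-\frac1T\ge\frac1{4k}.$$

In particular $g\ne a^+$ on $Y$. Redefine $\pi(x,a^+):=-1/(8k)$ for $x\in Y$, and keep formula (4.4). Then $c\in\mathcal C$, and (4.5) shows that $f^*=g$ and $G\ge\eta/(8k)$ everywhere.

Let $u_n$ be the VI functions of the cost $\pi$. They are constant on cells, and $|v_n/\eta-u_n|\le n/T$. Since $u_1\le0=u_0$, they decrease in $n$. Each $u_n$ attains its minimum on $Y$: by induction, for $x\notin Y$,

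$$u_n(x)\ge\min u_{n-1}=u_{n-1}(Y)\ge u_n(Y).$$

Suppose that $f_n(x)=g(x)$ at some $x\in Y$, and put $\bar u:=u_{n-1}-u_{n-1}(Y)\ge0$. From $v_n(x)\ge Q_gv_{n-1}(x)-\eta/T$ we get

$$0\ge u_n(Y)-u_{n-1}(Y)\ge Q_g\bar u(x)-2n/T\ge-2n/T.$$

Thus $Q_{a^+}\bar u(x)\le Q_g\bar u(x)/\underline p\le2n/(\underline pT)$. Using the action $a^+$ in the equation for $u_n$, we find

$$-\frac{2n}T\le u_n(Y)-u_{n-1}(Y)\le-\frac1{8k}+\frac{2n}{\underline pT}.$$

It follows that $n\ge\underline pT/(32k)$.

Finally, take $r=\delta\log^2(1/\delta)$. For small $\delta$ we have $\eta/(8k)\ge\delta$, and so $N(\delta)\ge\underline pT/(32k)=\delta^{-\kappa+o(1)}$. ∎

*Proof of Theorem 2.8(b).* We repeat the construction at infinitely many scales, each time leaving a small set of tied states for the next scale. Fix a symbol $0\in S$ and actions $a^\pm$ with $p_{a^+}\ne p_{a^-}$. Let $Z_m$ be the set of states whose first $m$ symbols are $0$, and let $\underline\lambda:=\min\lambda$. We describe costs in the form

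$$c(\cdot,a)=\phi-Q_a\phi+D(\cdot,a),\qquad\min_aD(\cdot,a)=0, \tag{4.6}$$

so that $(0,\phi-\phi(z))$ solves (2.4).

A *stage* consists of an integer $m$, functions $\phi,D$ as in (4.6), and a policy $g$, all depending only on the first $m$ symbols, such that:

- $D=0$ on $Z_m\times A$;
- for $x\notin Z_m$, the only zero of $D(x,\cdot)$ is $g(x)$.

Stage $0$ has $m=0$, $\phi=D=0$ and $g\equiv a^+$. Given stage $i-1$, we construct stage $i$ as follows.

*Step 1: a test.* Let $g^\pm$ equal $a^\pm$ on $Z_m$ and the current policy elsewhere. Under $g^\pm$ the disturbances form Markov chains of order $m$ with positive transition probabilities. Their stationary versions give invariant laws $q^\pm$ on $X$, and

$$q^\pm(F_sZ_m)=p_{a^\pm}(s)\,q^\pm(Z_m).$$

So some word has different probabilities under $q^+$ and $q^-$. Empirical frequencies in a finite irreducible Markov chain have exponentially small deviation probabilities. Thresholding the frequency of that word among the first $k$ symbols therefore gives a set $U$ with

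$$q^+(X\setminus U)+q^-(U)\le e^{-c_1k}$$

for all large $k\ge m$, where $c_1>0$ does not depend on $k$.

Put $T:=\lfloor e^{c_1k}/2\rfloor$, and let $g$ and $\psi$ now be given by Lemma 4.1. They depend only on the first $k$ symbols, and $g$ agrees with the previous policy off $Z_m$.

*Step 2: two candidates.* Let $l$ be the least integer with $(1-\underline p)^l\le1/T$. Put

$$m':=k+l,\qquad\eta_i:=\underline\lambda^{2m'},\qquad n_i:=\lfloor T/16\rfloor,$$

and $\pi(x,a):=2\cdot1\{x\notin Z_{m'},\ a\ne g(x)\}$. Define

$$\phi^{(0)}:=\phi,\qquad D^{(0)}:=D+\eta_i\pi,$$

$$\phi^{(1)}:=\phi+\eta_i\psi,\qquad D^{(1)}(\cdot,a):=D^{(0)}(\cdot,a)+\eta_i1_{X\setminus Z_{m'}}(Q_a-Q_g)\psi .$$

Each candidate, together with $m'$ and $g$, is a stage, and $D^{(0)},D^{(1)}\ge D$. By (4.2), their costs satisfy

$$|c^{(1)}-c^{(0)}|\le\eta_i\,(1/T+1_{Z_{m'}}). \tag{4.7}$$

Choose $x,y$ with $\psi(x)-\psi(y)\ge1/2$, both with $(k+1)$th symbol different from $0$. From either state, a visit to $Z_{m'}$ at time $t$ requires that $t\ge l$ and that the last $l$ disturbances be $0$. Under any policy this has probability at most $1/T$. So (4.7) gives, at both $x$ and $y$,

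$$|v^{(1)}_{n_i}-v^{(0)}_{n_i}|\le2n_i\eta_i/T\le\eta_i/8.$$

Hence $(\phi^{(1)}-v^{(1)}_{n_i})-(\phi^{(0)}-v^{(0)}_{n_i})$ has oscillation at least $\eta_i/4$. One of the candidates therefore satisfies

$$\operatorname{osc}(\phi-v_{n_i})\ge\eta_i/8, \tag{4.8}$$

and we take it as stage $i$.

*Step 3: the choice of $k$.* As $k\to\infty$, we have $m'=O(k)$ and $\log n_i\sim c_1k$. Hence $\eta_i\ge n_i^{-\gamma}$ for some $\gamma$ independent of $k$.

The changes made to $\phi$ and $c$ are bounded by $\eta_i$ and $3\eta_i$ respectively, and depend only on the first $m'$ symbols. Their Lipschitz constants are thus at most $6\underline\lambda^{m'}/\theta$, and they alter $\operatorname{osc}(\phi-v_n)$ by at most $8n\eta_i$ for each $n\ge1$. We fix $k$ so large that

$$\eta_i\ge32\bar v\,\delta_{n_i},\qquad6\underline\lambda^{m'}/\theta\le2^{-i},$$

and, for $1\le j<i$,

$$n_i>n_j,\qquad8n_j\eta_i\le2^{-i}\eta_j/16 .$$

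*Step 4: the limit.* The functions $c,\phi,D$ converge uniformly. Their limits satisfy (4.6), with $c\in\mathcal C$ and $\phi$ 1-Lipschitz, so $\phi^*=\phi-\phi(z)$. By (4.8) and Step 3, $\operatorname{osc}(\phi^*-v_{n_j})\ge\eta_j/16$. Thus (4.1) gives $\varepsilon_{n_j}\ge\delta_{n_j}$ for every $j$.

The functions $D$ increase from stage to stage, and a policy is never changed off the current set $Z_m$. Hence, except at the state $x^0$ with code $00\ldots$, the minimizer $f^*$ is unique and locally constant.

Let $q$ be a weak limit point of the Cesàro averages of the laws of $x_t$ under $f^*$. The sets $Z_m$ are open and closed, and $\Pr(x_t\in Z_m)\le(1-\underline p)^m$ for $t\ge m$. So $q(\{x^0\})=0$. Since $Q_{f^*}u$ is continuous off $x^0$ for every continuous $u$, the law $q$ is invariant. The hypotheses of part (a) therefore hold. ∎

## 5. Examples

**EXAMPLE 5.1** (*The queue of* [7]). In the notation of [7, Section 5], let $F_s(x)=(x+s)^+$, let $p_a$ be the law of $a\eta-\xi$, and take $A$ finite. Use $z=0$ and the metric $d(x,y)=|e^{qx}-e^{qy}|$. Since

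$$e^{qF_s(x)}=\max\{1,e^{qs}e^{qx}\},$$

we may take $\lambda(s)=e^{qs}$. Assumption 2.1 then follows from [7, (5.3)], and $v(x)=e^{qx}$ is the weight in [7, (5.5)] up to a constant factor. Positive densities, as in [7, Assumption 5.6(c)], make the $p_a$ equivalent, so $\kappa<\infty$. Thus Theorem 2.5(a) applies without using the atom at $0$. The queue is not separated, and we do not claim that the exponent is exact for it.

**EXAMPLE 5.2** (*A controlled coin*). On the middle-thirds Cantor set let

$$x_{t+1}=(x_t+2\xi_t)/3,\qquad\xi_t\in\{0,1\},$$

where the controller chooses $\Pr(\xi_t=1)$ to be $p$ or $1-p$, with $0<p<1/2$. Assumption 2.2 holds, and

$$\kappa=\frac{-\log\big(2\sqrt{p(1-p)}\big)}{\log3}.$$

For $p=1/10$ the worst-case error is $n^{-2.15\ldots+o(1)}$, although each map contracts by the factor $1/3$. The exponent $1/\kappa$ tends to $0$ as $p\to0$.

*Remark.* Under Assumption 2.2, the models used for Theorems 2.5(b) and 2.7 become finite when each cell is treated as one state. After a constant is added to the cost, these finite models satisfy all the hypotheses of [7, Theorem 2.6 and Corollary 2.12]. In [7, Assumption 2.3], take for $\nu$ the unit mass at the cell of $x^0$, for $h_f$ the probability of entering that cell, and for the weight a multiple of the maximal expected time to enter it. The drift constant of this weight tends to $1$ as $r\downarrow0$.

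**EXAMPLE 5.3** (*A fixed affine cost*). The entropy hypothesis in Theorem 2.8(a) cannot be replaced by topological recurrence of $f^*$. Let $X=[0,1]^m$ with the norm $|x|=\sum_i|x_i|$ and $z=0$, and let

$$x_{t+1}=(x_t+\xi_t)/2,\qquad\xi_t\in\{0,1\}^m.$$

Action $0$ sets $\xi_t=0$, and action $1$ makes $\xi_t$ uniform, so that $\kappa=m$. Take

$$c(x,0)=m/4,\qquad c(x,1)=(m-|x|)/2 .$$

Then $\varrho^*=m/4$, $\phi^*(x)=-|x|$, $D(x,0)=|x|/2$ and $D(x,1)=0$. The policy $f^*\equiv1$ is the unique minimizer off the origin, and it preserves Lebesgue measure.

The error is the value of a problem similar to the stopping problem in [12]. Indeed, $e_n(0)=0$, and

$$\phi_n(x)-\phi^*(x)=\inf E_x\Big[\sum_{t<n}D(x_t,a_t)+|x_n|\Big]\ge\frac12E_x^{f^*}\min_{t\le n}|x_t|,$$

because any policy follows $f^*$ until its first use of action $0$. Let $x$ be uniformly distributed and put $r=(2n+2)^{-1/m}$. Under $f^*$,

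$$\Pr\big(\min_{t\le n}|x_t|\le r\big)\le(n+1)r^m=1/2.$$

Together with Theorem 2.5(a), this gives

$$\frac{(2n+2)^{-1/m}}{4(m+1)}\le\varepsilon_n\le n^{-1/m+o(1)}.$$

Here a single cost attains the exponent $1/\kappa$, and accuracy $\epsilon$ requires $\epsilon^{-m+o(1)}$ exact iterations.
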